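# A Complexity Trichotomy for Temporal Causes in Deterministic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carelli, Finkbeiner, and Siber showed that the automaton for a temporal cause can be exponentially larger than the system. This leaves open whether *small* causes can be checked or found quickly. We answer this question for deterministic systems and the subset similarity relation. Given a fixed ω-regular candidate cause and a fixed lasso-shaped observed input, we define a regular language of *tight loops*. For every fixed ω-regular effect, checking the candidate is in NL if this language grows at most linearly, in coNP if it grows faster but polynomially, and in PSPACE otherwise. In the last two cases, the problem is complete for a suitable fixed effect. For safety and guarantee effects given by deterministic prefix automata, a cause with a $k$-state deterministic prefix automaton can be synthesized in time $2^{O(k)}$ times a polynomial. This is optimal under the Exponential Time Hypothesis. For one fixed obligation effect, no dependence on $k$ suffices unless P = PSPACE.

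**Index Terms.** Automata, counterfactual reasoning, infinite words, limit assumption, computational complexity

## I. Introduction

Suppose that a system shows some effect on the input sequence
$$\{a,b\}\{a,b\}\{a,b\}\cdots ,$$
and that three explanations are proposed: $\Diamond\Box a$, $\Diamond\Box a\lor\Diamond\Box b$, and $\Box\Diamond(a\land b)$. Temporal causality [5], [6] determines which of them, if any, is the cause. The three formulas look equally harmless. Yet, measured in the size of a deterministic system, the first can be checked in nondeterministic logarithmic space, while checking the second can be coNP-complete and checking the third PSPACE-complete.

Carelli, Finkbeiner, and Siber [4] proved that cause synthesis must be exponential in the system, already for deterministic systems and for safety or guarantee effects. Their lower bounds count the states of the output. An explanation intended for a human is small, however, and for small causes these bounds do not exclude a fast algorithm. We determine how much can be gained in this situation. We use the subset similarity relation, as in the complexity analysis of [4], and assume deterministic systems. Remark 1 shows that determinism is needed.

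### A. Checking a Fixed Cause

Our main result classifies all fixed ω-regular candidate causes. The classification is tied to Lewis's *limit assumption* [14], which here says that every input violating the candidate lies beyond a closest such input. Under this assumption, it suffices to inspect the closest violations, and checking is easy.

When the assumption fails, some violations can be moved toward the observed input forever. Certain periodic patterns of changes survive all such moves, and we call them *tight loops*. The number $g(\ell)$ of tight loops of length $\ell$ determines the complexity of checking. Table I gives examples.

**Table I.** Checking a fixed candidate in a deterministic system with observed input $\{a,b\}^\omega$ (Theorem 1). Upper bounds hold for every fixed ω-regular effect, and lower bounds for some fixed effect.

| Candidate cause | $g(\ell)$ | Complexity |
|---|---|---|
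| any safety or guarantee candidate | $0$ | in NL |
| $\Box\Diamond a$ | $1$ | in NL |
| $\Diamond\Box a$ | $\ell$ | in NL |
| $\Diamond\Box a\lor\Diamond\Box b$ | $\ell^2$ | coNP-complete |
| $\Box\Diamond(a\land b)$ | $2^\ell$ | PSPACE-complete |

### B. Synthesizing a Small Cause

For safety and guarantee effects, the exponential dependence on the system in [4, Theorems 8 and 9] can be replaced by an exponential dependence on the cause (Theorem 4). It cannot be made subexponential unless the Exponential Time Hypothesis (ETH) fails (Theorem 3).

The improvement stops at the next class of the temporal hierarchy. For a fixed obligation effect, it is PSPACE-hard to recognize a fixed cause with two states (Theorem 2).

### C. Outline

Sections II and III provide the background. Section IV proves the trichotomy, and Section V treats synthesis. Section VI discusses related work, and Section VII concludes.

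## II. Preliminaries

### A. Words and Properties

Let $I$ be a nonempty finite set of inputs and $\Sigma=2^I$. A *bit* of a word $w$ is a pair $(t,i)$ with $i\in w_t$. For words of equal length, finite or infinite, $w\le w'$ means that every bit of $w$ is a bit of $w'$. We write $\uparrow\!L$ for the upward closure of $L$, and take unions of words position by position.

A *lasso* is a word $uv^\omega$ with $v$ nonempty. A finite word has *period* $p$ if any two of its letters at distance $p$ agree. If $\ell$ divides $|v|$, the *$\ell$-fold* of $v$ is the union of the $|v|/\ell$ consecutive segments of length $\ell$. "Almost all" means all but finitely many.

Safety and guarantee properties are the closed and the open sets of the Cantor topology. Obligation properties are their Boolean combinations. A prefix is *good* for a property if all its extensions satisfy it, and *bad* if none does.

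### B. Automata and Systems

DFW and NFW denote deterministic and nondeterministic automata on finite words, and NBW denotes nondeterministic Büchi automata. We use the following standard facts about ω-regular languages. They are effectively closed under monadic second-order definitions [3], they have deterministic parity automata, and they contain a lasso if nonempty.

The *profile* of a finite word in an NBW records which pairs of states are joined by a run on the word, and which are joined by a run through an accepting state. Profiles form a finite semigroup. Acceptance of $w_0w_1\cdots$ depends only on the profiles of the nonempty words $w_i$.

**Fact 1** ([8], [18]). *A regular language with polynomially many words of length $\ell$ is a finite union of languages $\alpha_0\beta_1^*\alpha_1\cdots\beta_d^*\alpha_d$. It is decidable whether this number of words is polynomially bounded, and whether it is $O(\ell)$. A partial DFW in which no state has two distinct loops of equal length can read only polynomially many words of length $\ell$.*

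**Fact 2.**
1. *Deciding whether given DFWs over $\{0,1\}$ accept a common word is PSPACE-hard [13].*
2. *Given moduli in unary, all coprime to $3$, and a set of allowed residues for each, it is NP-hard to decide whether some number has an allowed residue for every modulus [16].*

The second statement uses the encoding of 3-SAT from [16], with primes larger than $3$. A variable is true if its prime divides the number, and each clause constrains the residue modulo a product of three primes.

ETH [11] asserts that, for some $\varepsilon>0$, 3-SAT with $m$ variables cannot be solved in time $2^{\varepsilon m}$ times a polynomial.

A *system* $\mathcal T$ is a finite-state machine that reads letters of $\Sigma$ and whose states are labeled with sets of outputs. A trace records the inputs together with the labels of the states entered. The system is *deterministic* if every state has exactly one successor for every letter. Each input sequence $x$ then has a unique trace $\mathcal T(x)$.

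## III. Temporal Causality

Let $\pi$ be an observed trace whose input sequence is a lasso. In the subset similarity relation, $\sigma\le_\pi\rho$ holds if $\rho$ differs from $\pi$ on every input value on which $\sigma$ differs from $\pi$. We use the following characterization as the definition of a cause.

**Lemma 1** (Finkbeiner et al. [6]; see [4, Lemma 1]). *An effect $E$ has a cause on $\pi$ in $\mathcal T$ iff the set*
$$\{\rho\in\Sigma^\omega\mid \text{every trace }\sigma\le_\pi\rho\text{ of }\mathcal T\text{ lies in }E\}$$
*is nonempty. In that case this set is the unique cause.*

Replacing every input sequence by its symmetric difference with the observed input turns $\le_\pi$ into $\le$. This preserves ω-regularity and determinism, and in either direction it multiplies the system size by at most the size of the lasso. Except in Theorem 4, we therefore assume that the observed input is $\emptyset^\omega$. A bit then represents a change.

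A *candidate* is a nonempty, downward closed, ω-regular set $C\subseteq\Sigma^\omega$. No other ω-regular set can be a cause. For a fixed candidate $C$ and a fixed ω-regular effect $E$, the problem $\mathrm{CHECK}(C,E)$ asks whether $C$ is the cause of $E$ in a given deterministic system $\mathcal T$.

Write
$$U=\Sigma^\omega\setminus C,\qquad G=\{x\mid \mathcal T(x)\notin E\}.$$
The set in Lemma 1 is the complement of $\uparrow\!G$. Call a word *uncovered* if it lies in $U\setminus\uparrow\!G$. Then
$$C\text{ is the cause}\iff G\subseteq U\text{ and no word is uncovered}. \tag{1}$$

A *minorant* of $x$ is a word $z\le x$ **that lies in $U$**. The minimal elements of $U$ are the *closest counterfactuals*. A word of $U$ is *bottomless* if no closest counterfactual lies below it. The set $W$ of bottomless words is ω-regular, and the limit assumption says that $W=\emptyset$. This holds if $U$ is open, because every word of $U$ then has a minorant with finitely many bits. By compactness, it also holds if $U$ is closed.

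We use two observations.

- **(O1)** Minorants of bottomless words are bottomless, and minorants of uncovered words are uncovered.
- **(O2)** For every $n$, a bottomless word $x$ has a minorant obtained by deleting exactly $n$ bits.

For (O2), take a minorant $z<x$ and delete from $x$ one bit that $z$ lacks. The result lies in $U$ by upward closure, and by (O1) we can repeat this step.

## IV. Checking a Fixed Cause

Fix a candidate $C$. We first state the trichotomy and develop tools for pumping bottomless words. We then prove the lower bounds and the upper bounds.

### A. The Trichotomy

**Definition 1.** A nonempty word $v$ is *tight for* $u$ if $uv^\omega\in W$ and there are no $j\ge0$ and $v'<v$ with $uv^j(v')^\omega\in U$. A *tight loop* is a word that is tight for some $u$. Let $g(\ell)$ be the number of tight loops of length $\ell$.

By upward closure, the second condition says that every minorant of $uv^\omega$ keeps each bit of $v$ in infinitely many copies of $v$. Different bits may survive in different copies. In particular, rotations of tight loops are tight loops.

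**Example 1.** For $U=\Diamond\Box a$, the tight loops are the words $\{a\}^\ell$. For $U=\Box\Diamond a$, they consist of a single $a$-bit. For $U=\Box\Diamond a\land\Box\Diamond b$, they consist of one $a$-bit and one $b$-bit. For $U=\Diamond\Box(a\lor b)$, they have exactly one bit at every position. These are the last four rows of Table I, expressed in terms of changes.

For the lower bounds we use two outputs and the effect
$$E_C=(\text{input}\in C)\ \lor\ \big((\text{input}\in W)\land\Box\Diamond o_1\land\Diamond\Box\neg o_2\big).$$

**Theorem 1** (Trichotomy). *For every candidate $C$, the following hold.*

1. *If $g(\ell)=O(\ell)$, then $\mathrm{CHECK}(C,E)$ is in NL for every ω-regular $E$.*
2. *If $g$ is polynomially bounded but not $O(\ell)$, then $\mathrm{CHECK}(C,E)$ is in coNP for every ω-regular $E$, and $\mathrm{CHECK}(C,E_C)$ is coNP-complete.*
3. *Otherwise, $\mathrm{CHECK}(C,E)$ is in PSPACE for every ω-regular $E$, and $\mathrm{CHECK}(C,E_C)$ is PSPACE-complete.*

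*Given an automaton for $C$, it is decidable which case applies.*

### B. Pumping Bottomless Words

**Lemma 2.** *If $uv_0^\omega\in W$, then some $v\le v_0$ is tight for some $uv_0^j$. Moreover, $g(\ell)\le g(m\ell)$ for all $m\ge1$.*

*Proof.* Choose a minimal $v\le v_0$ such that $uv_0^jv^\omega\in U$ for some $j$. This word is bottomless by (O1). If $uv_0^jv^i(v')^\omega\in U$ with $v'<v$, then $uv_0^{j+i}(v')^\omega\in U$, contradicting minimality.

If $v_0$ is itself tight for $u$ and has length $\ell$, apply the first statement to $v_0^m$. The resulting tight loop has $\ell$-fold $v_0$. This gives the required injection. ∎

Next, we look for factors that survive as a whole. Consider a bottomless word $u(w_1\cdots w_k)^\omega$ in which some of the nonempty factors $w_i$ are marked. The marking is *essential* if every minorant leaves infinitely many copies of marked factors unchanged. Let $K$ be the number of states of an NBW for $U$.

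**Lemma 3** (Splitting). *Let $v$ be tight for $u$. Then $uv^\omega$ has a minorant $u'(w_1\cdots w_k)^\omega$, with $k\le K$ and each $w_i$ aligned with a copy of $v$, such that:*

1. *$w_1\cup\dots\cup w_k=v$;*
2. *for every $w\in\{w_1,\dots,w_k\}$, marking the factors equal to $w$ is essential.*

*Proof.* For a minorant $z$, let $\mathrm{Inf}(z)$ be the set of words that occur infinitely often in $z$ in the place of a copy of $v$. Put $B=|\Sigma|^{|v|}$, let $\|w\|$ be the number of bits of $w$, and choose $z$ to minimize
$$\Phi(z)=\sum_{w\in\mathrm{Inf}(z)}B^{\|w\|}.$$

Cut an accepting run on $z$ at the boundaries of the copies of $v$. The run segments that occur infinitely often form a strongly connected graph on at most $K$ states. One of them visits an accepting state, and it lies on a cycle of at most $K$ segments. This yields a minorant $z'=u'(w_1\cdots w_k)^\omega$ with $\mathrm{Inf}(z')\subseteq\mathrm{Inf}(z)$, so $z'$ also minimizes $\Phi$. Statement 1 follows from tightness.

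Suppose that a minorant of $z'$ strictly lowers almost all copies of $w$. Restore all other factors to their values in $z'$. The result is still in $U$. In its Inf-set, $w$ has been replaced by fewer than $B$ words, each with fewer bits than $w$. This decreases $\Phi$, a contradiction. ∎

For a nonempty word $w$, let $\tau(w)$ be the pair of its profiles in fixed NBWs for $U$ and $W$. The *type* of $w$ is
$$[w]=\big(\tau(w),\ \{\tau(w')\mid w'<w\}\big).$$
The type of a concatenation is determined by the types of its factors, so types form a finite semigroup.

**Lemma 4.** *If $v$ is tight for $u$, then so is every word of type $[v]$. Hence the tight loops form an effectively regular language. Replacing the factors $w_i$ of a bottomless lasso by words of the same types preserves bottomlessness and essential markings.*

*Proof.* Both conditions of Definition 1 depend on $v$ only through $[v]$. They can be tested on representatives of the finitely many types of $u$ and $v$, allowing also the empty $u$.

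For the last statement, membership in $W$ depends only on $\tau$-values. Given a minorant of the new word, we can choose factors with the same $\tau$-values below the old factors, strictly below in exactly the same places. They form a minorant of the old word. ∎

### C. Lower Bounds

The reductions store a solution of a hard problem in a bottomless word, in such a way that no minorant can erase it.

**Definition 2.** A *scheme* consists of an offset $r$, a block length $P$, a set $S\subseteq\Sigma^P$, and a regular language $L_0$ over $\Sigma^P$. To read an infinite word, skip $r$ letters, group the rest into blocks of length $P$, and cut after every block in $S$. The resulting finite pieces that lie in $L_0$ are its *messages*. Their lengths are measured in blocks.

A word $x\in W$ *transmits* a language $L$ if every minorant of $x$ has infinitely many messages, almost all of which lie in $L$.

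A small deterministic system cannot run many tests on the same message. By (O2), however, different minorants can make it run different tests.

**Lemma 5.** *Fix a scheme. Given DFWs $A_0,\dots,A_{n-1}$ over $\Sigma^P$, let $L$ be the intersection of their languages. One can construct a deterministic system in polynomial time such that:*

1. *if some word transmits $L$, then $C$ is not the cause of $E_C$;*
2. *if $L=\emptyset$, then $C$ is the cause of $E_C$.*

*Proof.* The system reads its input according to the scheme and counts all bits modulo $n$. If the count at the start of a piece is $k$, it runs $A_k$ and a fixed DFW for $L_0$ on that piece. At the end of each message it outputs $o_1$, and it also outputs $o_2$ if $A_k$ rejects. By the definition of $E_C$, we have $G\subseteq U$.

1) If $x$ transmits $L$, then every minorant of $x$ is bottomless and its trace satisfies $\Box\Diamond o_1\land\Diamond\Box\neg o_2$. Hence $x$ is uncovered.

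2) Suppose that $x$ is uncovered. Its trace satisfies $E_C$, so $x$ is bottomless and has infinitely many messages. For $0\le j<n$, let $z_j$ be a minorant obtained by deleting exactly $j$ bits. From some cut on, all $z_j$ have the same pieces, and their bit counts are pairwise different modulo $n$. Every sufficiently late message is therefore tested by each $A_k$ in one of the $z_j$. All these traces satisfy $\Diamond\Box\neg o_2$, so $L\ne\emptyset$. ∎

**Lemma 6.** *If $g$ is not polynomially bounded, then $\mathrm{CHECK}(C,E_C)$ is PSPACE-hard.*

*Proof.* Call a type $[y]$ *branching* if $[yc_0]=[yc_1]=[y]$ for distinct words $c_0,c_1$ of equal length. Fix such a pair for each branching type. By taking powers, we can give all these words a common length $P/3$. The three blocks
$$\mathbf 0=c_0c_0c_1,\qquad \mathbf 1=c_0c_1c_0,\qquad \#=c_1c_0c_0$$
are distinct and have equally many bits, so they are pairwise incomparable.

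By Lemma 2, $g$ is not polynomially bounded on the multiples of $P$. Every tight loop is the union of at most $K$ factors supplied by Lemma 3. Hence the number of these factors is not polynomially bounded on the multiples of $P$ either. By Fact 1, applied to the DFW that computes types, only polynomially many words of each length have no prefix of branching type.

We thus obtain a bottomless word $u'(w_1\cdots w_k)^\omega$ with the following properties. All $|w_i|$ are multiples of $P$, marking the factors equal to some $w=y_1y_2$ is essential, and $[y_1]$ is branching. We use the three blocks that belong to $[y_1]$.

For $t\in\{\mathbf 0,\mathbf 1\}^*$, form $x_t$ by replacing each marked factor with $y_1\#t\#y_2$. By Lemma 4, $x_t$ is bottomless and its marking is essential. With offset $|u'y_1|$, all inserted segments $\#t\#$ are aligned with the blocks. Consecutive inserted segments are at most $h$ blocks apart, where $h$ does not depend on $t$. Complete the scheme with $S=\{\#\}$ and $L_0=\{\mathbf 0,\mathbf 1\}^{>h}\#$.

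*Claim: If $t$ has more than $h$ blocks, then $x_t$ transmits $\{t\#\}$.*

Every minorant keeps infinitely many marked factors, and each of them yields a message. Now take any message $t'\#$ of a minorant, other than its first piece. It is preceded by $\#$. By incomparability, no block of $t'$ lies below an inserted $\#$. Since $t'$ has more than $h$ blocks, it lies below a part of a copy of $t$. The two blocks $\#$ around $t'$ cannot lie below blocks of $t$, so $t'$ occupies the whole copy. Incomparability now gives $t'=t$, which proves the claim.

Modify the DFWs of Fact 2.1 so that they accept $\mathbf 0^{h+1}t\#$ in place of $t$. By Lemma 5, $C$ is the cause iff their intersection is empty. ∎

For the rest of this subsection, assume that $g$ is polynomially bounded. We fix the following constants.

- By Fact 1, there are $D$ and $p$ such that every tight loop is a concatenation of at most $D$ words of period $p$.
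- Let $P$ be a multiple of $p$ such that the $(P/p)$-th power of every type is idempotent. Unless stated otherwise, blocks have length $P$ and start at multiples of $P$.
- By Ramsey's theorem, there is an $R$ such that every product of more than $R$ types has an idempotent subproduct of consecutive factors that includes neither the first nor the last factor.

**Definition 3.** A lasso $uv^\omega$, where $P$ divides $|u|$ and $|v|$, is *normal with background* $\theta\in\Sigma^P$ if:

1. $v$ is tight for $u$;
2. $[\theta]$ is idempotent, and $v$ begins and ends with $\theta$;
3. in every minorant, almost all blocks are at least $\theta$.

Blocks strictly above $\theta$ are *raised*. A normal lasso is *simple* if the raised blocks of $v$ are consecutive and there are at most $KR$ of them.

After rotation, the loop of a simple lasso has the form $y\theta^j$ with $j\ge1$. Here $y$ consists of raised blocks, and the pair $(y,\theta)$ belongs to a fixed finite set.

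**Lemma 7.** *For every $m\ge1$, every bottomless lasso has a normal minorant $uv^\omega$ such that $mP$ divides $|v|$.*

*Proof.* For a word $z$, let $\theta(z)$ be the largest block that lies below almost all blocks of $z$. The map $z\mapsto\theta(z)$ is monotone. Let $\theta$ be a minimal value of this map on the minorants of the given lasso. The minorants with this value form an ω-regular set, so one of them is a lasso $x=u_0v_0^\omega$. We may assume that $P$ divides $|u_0|$ and $mP$ divides $|v_0|$. Every minorant $z$ of $x$ has $\theta(z)=\theta$.

Apply Lemma 2 to $v_0^{3D}$ to obtain a minorant $uv^\omega$ of $x$ with $v$ tight for $u$. Some factor of $v$ has period $p$ and length at least $3|v_0|$. It covers the places of two consecutive copies of $v_0$. All blocks in these two places equal a single block $c$, whose type is idempotent by the choice of $P$.

The block $c$ lies below every block of $v_0$, so $c\le\theta$. It occurs infinitely often in $uv^\omega$, so $c\ge\theta$. Rotating $v$ to start between the two places gives a normal lasso. ∎

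A scheme *counts* if, for every positive multiple $M$ of $3$ and every $s\equiv1\pmod 3$, some lasso transmits the set of words whose length is $s$ modulo $M$.

**Lemma 8.** *If some normal lasso is not simple, then some scheme counts, and $\mathrm{CHECK}(C,E_C)$ is coNP-hard.*

*Proof.* Let $uv^\omega$ be such a lasso, with background $\theta$. Repeating an occurrence of $\theta$ does not change any type, so we can pad words with $\theta$.

*Case 1: the raised blocks are not consecutive.* Write $v=y_1\theta y_2\theta$, where $y_1$ and $y_2$ each contain a raised block. Pass to the block length $|v|$. Let $\hat\theta$ be the power of $\theta$ of this length, and pad $y_1$ and $y_2$ on the right to obtain blocks $\alpha$ and $\gamma$. By Lemma 4, the word
$$\alpha\,\hat\theta^{\,i}\,\gamma\,\hat\theta^{\,j}$$
is tight for $u$ for all $i,j\ge1$.

Use offset $|u|$, cut after the blocks that are not below $\hat\theta$, and let $L_0$ consist of the words of length $1$ modulo $3$. Choose $i+1\equiv s$ and $i+j+2\equiv0$ modulo $M$. In a minorant, cuts occur only in the places of $\alpha$ and $\gamma$. By tightness, both kinds of cuts occur infinitely often.

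Every piece after the first therefore has length $0$, $s$, or $-s$ modulo $M$. Among these pieces, the messages are exactly those leading from an $\alpha$-cut to a $\gamma$-cut. There are infinitely many of them, and they have length $s$ modulo $M$.

*Case 2: there are more than $KR$ raised blocks.* Take the minorant $u'(w_1\cdots w_k)^\omega$ from Lemma 3. By normality, all blocks of each $w_i$ are at least $\theta$, and each $w_i$ begins and ends with $\theta$. Since the union of the $w_i$ is $v$, one of them, say $w$, has more than $R$ raised blocks. By the choice of $R$, we can split it at block boundaries as $w=y_1yy_2$, where $[y]$ is idempotent and each of the three factors contains a raised block.

Pass to the block length $|y|\cdot|w|$. Let $\hat\theta$ and $\beta$ be the powers of $\theta$ and $y$ of this length. Pad $y_1$ on the left to a block $\alpha$, and pad $y_2$ on the right to a block $\gamma$. Then $\alpha,\beta,\gamma>\hat\theta$. Also pad each $w_i\ne w$ to a block $\delta_i$. For $e\ge1$, form $x_e$ by the replacements
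$$w\mapsto\hat\theta\,\alpha\beta^e\gamma\,\hat\theta,\qquad w_i\mapsto\hat\theta\,\delta_i\,\hat\theta\quad(w_i\neq w).$$
They preserve types. Hence $x_e$ is bottomless, and marking the images of $w$ is essential.

Use offset $|u'|$, $S=\{\hat\theta\}$, and $L_0=\alpha\beta^+\gamma\hat\theta$. Every minorant of $x_e$ has infinitely many messages. Let $\alpha\beta^{e'}\gamma\hat\theta$ be any of them. Its first $e'+2\ge3$ blocks exceed $\hat\theta$, so they lie below a part of one copy of $\alpha\beta^e\gamma$. Thus $e'\le e$. If $e'<e$, then for suitable $i,j\ge1$,
$$\hat\theta^{\,i}\alpha\beta^{e'}\gamma\,\hat\theta^{\,j}\ <\ \hat\theta\,\alpha\beta^e\gamma\,\hat\theta .$$
Both sides have the same type. Substituting the left side for every marked factor gives a minorant that keeps none of them, a contradiction. Hence all messages have length $e+3$, and we choose $e+3\equiv s\pmod M$.

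In both cases, the scheme counts. Given an instance of Fact 2.2, let the DFWs of Lemma 5 test its constraints on the length of a message. Let $M$ be three times the product of the moduli. If the instance has a solution, then by the Chinese remainder theorem it has a solution $s\equiv1\pmod3$. Thus $C$ is the cause iff the instance has no solution. ∎

It remains to connect simple lassos with the growth of $g$.

**Lemma 9.** *For polynomially bounded $g$, all normal lassos are simple iff $g(\ell)=O(\ell)$.*

*Proof.* *First direction.* Assume that all normal lassos are simple, and let $v$ of length $\ell$ be tight for $u$. By Lemma 7, $uv^\omega$ has a minorant with a loop $y\theta^j$ whose length is a multiple of $\ell$. By tightness, the $\ell$-fold of this loop is a rotation of $v$.

The bits of $y\theta^j$ are those of $y$ together with those of the power of $\theta$ of the same total length. The fold therefore depends only on $y$, $\theta$, and $\ell$. There are finitely many pairs $(y,\theta)$, so $g(\ell)=O(\ell)$.

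*Second direction.* Assume that some normal lasso is not simple. Lemma 8 provides a counting scheme, say with block length $P'$. Given $M$, take transmitting lassos $u_sv_s^\omega$ for the $M/3$ residues $s\equiv1\pmod 3$. We may assume that the $v_s$ are aligned with the blocks of the scheme and have a common length $\ell$. By Lemma 2, we may also assume that they are tight, since minorants of transmitting words still transmit.

The cyclic sequence of blocks of $v_s$ determines $s$ modulo $M$. Thus no two $v_s$ differ by a rotation by a multiple of $P'$, and they belong to at least $M/(3P')$ rotation classes.

A tight loop $v$ of length $\ell$ has at most $Dp$ positions $t$ with $v_t\ne v_{(t+p)\bmod\ell}$. At most $|\Sigma|^p$ words of length $\ell$ have no such position. If there is one, then at most $Dp$ rotations fix $v$, since they must permute these positions. Consequently,
$$g(\ell)\ \ge\ \Big(\frac{M}{3P'}-|\Sigma|^p\Big)\frac{\ell}{Dp}.$$
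As $M$ is arbitrarily large, $g$ is not $O(\ell)$. ∎

### D. Upper Bounds

Fix an ω-regular effect $E$. Because $\mathcal T$ is deterministic, $G$ has a deterministic parity automaton $\mathcal G$ with $O(|\mathcal T|)$ states and a fixed number of priorities. Translate $\mathcal G$ into an NBW, and allow each transition also on all larger letters. The resulting NBW $\mathcal H$ has $O(|\mathcal T|)$ states. From each state $q$ of $\mathcal G$, it accepts the upward closure of what $\mathcal G$ accepts from $q$.

The next lemma shows that the prefix of an uncovered lasso never requires a subset construction on the system.

**Lemma 10.** *Assume $G\subseteq U$, and let $v$ be nonempty. Some word $uv^\omega$ is uncovered iff $\mathcal G$ has a state $q$ such that:*

1. *$q$ is reached by a minimal element of $\{u\mid uv^\omega\in U\}$;*
2. *$\mathcal H$ rejects $v^\omega$ from $q$.*

*Given $\tau(v)$ and the profile of $v$ in $\mathcal H$, this condition can be tested in NL.*

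*Proof.* If $uv^\omega$ is uncovered, we may take $u$ minimal by (O1). The state reached by $u$ then satisfies both conditions.

Conversely, let a minimal $u$ reach such a state $q$, and consider a word below $uv^\omega$. If its prefix of length $|u|$ is strictly below $u$, the word is outside $U$ and hence outside $G$. Otherwise, it is outside $G$ by condition 2.

The minimal elements in condition 1 form a regular language that depends only on $\tau(v)$. So condition 1 is reachability in the product of $\mathcal G$ with one of finitely many fixed automata. Condition 2 says that no accepting cycle is reachable from $q$ in the graph given by the profile. Both tests are in NL, since NL = coNL [10], [17]. ∎

*Proof of Theorem 1.* The lower bounds follow from Lemmas 6, 8, and 9. Decidability follows from Lemma 4 and Fact 1. Membership in PSPACE holds because we only need to test whether $L(\mathcal H)=U$, and equivalence of NBWs is in PSPACE [15].

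For the other upper bounds, first test that $G\subseteq U$ and that $G$ contains all closest counterfactuals. Both conditions are necessary by (1). Both are emptiness tests for products of $\mathcal T$ with fixed automata, and hence are in NL. If they hold, every uncovered word is bottomless. The uncovered words form an ω-regular set, so it remains to search for an uncovered bottomless lasso.

*Polynomial growth.* By Lemma 2 and Fact 1, we can take its loop to be
$$v=\alpha_0\beta_1^{j_1}\alpha_1\cdots\beta_d^{j_d}\alpha_d,$$
with one of finitely many fixed shapes. There are $2^{O(|\mathcal T|^2)}$ pairs of a $\tau$-value and a profile in $\mathcal H$. Hence exponents with $O(|\mathcal T|^2)$ binary digits suffice. Guess them, compute $\tau(v)$ and the profile by repeated squaring, and apply Lemma 10. This places the complement of the problem in NP.

*At most linear growth.* Put $n=2|\mathcal H|$. By Lemmas 7 and 9, we can take the loop to be $y\theta^j$, where $(y,\theta)$ comes from a fixed finite set. If $y$ has $c$ blocks, we can also require that $j\ge2n^2$ and that $n!$ divides $j+c$. The $\tau$-value of the loop is $\tau(y\theta)$.

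The profile of $\theta^j$ is given by the walks of length $j$ in a graph with $n$ vertices. A vertex is a state of $\mathcal H$ with a flag recording a visit to an accepting state, and an edge reads $\theta$.

*Claim: For every $j$ as above, there is a walk of length $j$ from $s$ to $t$ iff some vertex $r$ lies on a closed walk of length $d$, with $1\le d\le n$, and some walk from $s$ through $r$ to $t$ has length $-c$ modulo $d$.*

A walk of length $j$ repeats a vertex within $n$ steps, which provides $r$ and $d$. Its length is $-c$ modulo $d$ because $d$ divides $n!$. Conversely, a shortest walk with the stated properties has length less than $2nd\le j$. Repeating the closed walk extends it to length exactly $j$. This proves the claim.

The profile of $y\theta^j$ is thus the same for all such $j$, and its entries can be decided in NL. Applying Lemma 10 to each pair $(y,\theta)$ involves a constant nesting of NL tests, which stays in NL. ∎

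**Remark 1.** Theorem 1 does not extend to nondeterministic systems. The guarantee candidate $\Diamond(\neg a\land\neg b)$ has $g=0$. View an NFW over $\{\{a\},\{b\}\}$ whose states are all accepting as a system. Send missing transitions and all other letters to a sink labeled $o$. By König's lemma, the candidate is the cause of $\Diamond o$ iff the NFW is universal. This is PSPACE-hard to decide [12].

## V. Synthesizing a Small Cause

We now measure the running time of synthesis in terms of both the input and the size of the cause. The lower bounds hold even if the algorithm may return an arbitrary NBW for the cause.

### A. Lower Bounds

**Theorem 2.** *Let $E=\Box\neg o_1\lor\Diamond o_2$ and $C=\Box\Diamond(\neg a\land\neg b)$. Then $\mathrm{CHECK}(C,E)$ is PSPACE-complete. Unless P = PSPACE, there is no function $f$ such that an NBW for the cause of $E$ in a deterministic system can be computed in time $f(k)\cdot|\mathcal T|^{O(1)}$, where $k$ is the size of the smallest deterministic Büchi automaton for the cause.*

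*Proof.* Write $\mathtt a=\{a\}$ and $\mathtt b=\{b\}$. Take DFWs $A_0,\dots,A_{n-1}$ from Fact 2.1. Encode $0$ by $\mathtt{bb}$ and $1$ by $\mathtt{ab}$, and prepend $\mathtt b^n$. Every accepted word then has length at least $n$, begins and ends with $\mathtt b$, and avoids $\mathtt{aa}$.

A word $d\in\{\mathtt a,\mathtt b\}^\omega$ *passes test $i$* if it has at least two occurrences of $\mathtt{aa}$, and the first two are disjoint and enclose a word accepted by $A_i$.

The system counts the initial empty letters modulo $n$. At the first nonempty letter, say at time $m$, it outputs $o_1$ and starts test $m\bmod n$. From that letter on, it outputs $o_2$ if it reads a letter other than $\mathtt a,\mathtt b$, or if the test is passed. Thus
$$G=\{\emptyset^md\mid d\in\{\mathtt a,\mathtt b\}^\omega\text{ does not pass test }m\bmod n\}\subseteq U.$$

If all $A_i$ accept $w$, then every suffix of $(\mathtt{aa}w)^\omega$ passes every test. This word is therefore uncovered.

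Conversely, an uncovered word has a minorant $\emptyset^{m_0}d$ with $d\in\{\mathtt a,\mathtt b\}^\omega$. For every $m\ge m_0$, its suffix from time $m$ passes test $m\bmod n$. In particular, $d$ has a factor $\mathtt{aa}w\mathtt{aa}$ with $w$ accepted by some $A_i$. The suffixes that start inside $w$ share their first two occurrences of $\mathtt{aa}$, and their starting times cover all residues modulo $n$. The word enclosed by these two occurrences is accepted by every $A_i$.

This proves hardness, and Theorem 1 gives membership. For synthesis, note that $C$ has a deterministic Büchi automaton with two states, and that the cause always contains $C$. Run the supposed algorithm with its time bound for $k=2$. The cause equals $C$ iff the algorithm finishes and the language of its output is disjoint from $U$. This is a polynomial-time test. ∎

For a safety or guarantee effect, the cause belongs to the same class [4, Corollary 1]. In the next two theorems, $k$ is the number of states of the minimal DFW for its bad or good prefixes, respectively.

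**Theorem 3.** *Under ETH, no algorithm computes an NBW for the cause of $\Box\neg o$ in deterministic systems with four inputs in time $2^{o(k)}\cdot|\mathcal T|^{O(1)}$. The same holds for $\Diamond o$.*

*Proof.* Take a 3-CNF with $m$ variables and $r$ clauses, and let $I=\{a,b,c,e\}$. Let $H$ consist of the finite words such that:

- every letter contains $a$ or $b$;
- at most one letter lacks $c$;
- if position $t$ lacks $c$, then position $t+m$ exists, and one of these two positions contains $a$ while the other contains $b$.

The language $H$ is upward closed and has a DFW with $O(m)$ states. In the safety case, let $U$ consist of the infinite words that have a prefix in $H$ followed by a letter containing $e$. In the guarantee case, let $U$ be the topological closure of this set. Both sets are upward closed, and they contain the same words with finitely many bits. In both cases, the complement of $U$ has a prefix DFW with $O(m)$ states.

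Let $Z$ consist of the words $w\{e\}$ with $w\in\{\{a,c\},\{b,c\}\}^{mr}$ such that, for every $j$, the $j$-th segment of length $m$ encodes an assignment satisfying clause $j$. The set $G=U\setminus Z\Sigma^\omega$ is open in the safety case and closed in the guarantee case. A deterministic system of polynomial size produces this $G$ for the respective effect, by running the DFWs for $U$ and $Z$.

The words of $Z$ are pairwise incomparable. Hence $\uparrow\!G=U$ iff no word of $Z\emptyset^\omega$ is minimal in $U$. Deleting a bit $a$, $b$, or $e$ from such a word takes it out of $U$. Some $c$ can be deleted iff two letters of $w$ at distance $m$ differ. The word is thus minimal iff all $r$ assignments coincide. So the complement of $U$ is the cause iff the formula is unsatisfiable.

Run the supposed algorithm with its time bound for $k=O(m)$, and test its output for disjointness from $U$, as in Theorem 2. This decides satisfiability in time $2^{o(m)}$ times a polynomial. ∎

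### B. Upper Bound

**Theorem 4.** *Consider a deterministic system, a lasso-shaped observed trace, and a safety or guarantee effect that holds on this trace and is given by a DFW for its bad or good prefixes. The corresponding minimal DFW for the cause can be computed in time $2^{O(k)}$ times a polynomial in the input size.*

*Proof.* We keep the original inputs and order finite words of equal length by $\le_\pi$.

For a safety effect, let $L$ be the set of bad prefixes of the cause. Let $L_0$ contain the finite words that lie in $G$ when continued with the observed inputs. For a guarantee effect, let $L$ be the complement of the set of good prefixes of the cause, and let $L_0$ be the set of prefixes of $G$.

In both cases, Lemma 1 gives $L=\uparrow\!L_0$. The product of the system, the lasso, and the effect automaton yields a DFW for $L_0$, whose accepting states are found by graph search. Hence $L$ has an NFW of polynomial size, and membership in $L$ is decidable in polynomial time.

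We apply Angluin's algorithm [1]. It learns the minimal DFW for $L$ from membership queries and at most $k$ equivalence queries, whose hypotheses have at most $k$ states. Its running time is polynomial in $k$, the alphabet size, and the length of the longest counterexample.

To answer an equivalence query, let $N(w)$ be the set of words obtained from $w$ by undoing exactly one change. By induction on the number of changes, $L$ is the unique language $X$ satisfying
$$w\in X\iff w\in L_0\ \text{ or }\ N(w)\cap X\ne\emptyset\qquad\text{for all }w. \tag{2}$$
For a hypothesis $X$, the words violating (2) are recognized by a DFW that tracks three things:

- the state of the DFW for $L_0$, including the position in the lasso;
- the state of the hypothesis on $w$;
- the set of states of the hypothesis on $N(w)$.

This DFW has $k2^k$ times polynomially many states. If its language is empty, the hypothesis is correct. Otherwise, take a shortest violating word $w$. Since $L$ satisfies (2), the hypothesis is wrong on $w$ or on a word of $N(w)$, and membership queries locate the error. All steps fit within the stated bound. ∎

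## VI. Related Work

*Methodology.* The closest precedent for Theorem 1 is due to Hunt, Rosenkrantz, and Szymanski [9]. They showed that equivalence of an NFW to a fixed regular language is in P, coNP-complete, or PSPACE-complete, according to whether that language is finite, infinite and bounded, or unbounded. Our automata are upward closures of deterministic automata on infinite words, and their criterion does not transfer. For example, every safety candidate is easy to check, however rich its language is. Tight loops identify the part of a candidate that can carry a hard instance.

The hard problems we reduce from are those of Kozen [13] and of Stockmeyer and Meyer [16]. Types refine Büchi's congruence [3]. Theorem 4 uses Angluin's learning algorithm [1] as a black box.

*Causality.* Coenen et al. [5] introduced temporal causality through a condition on closest counterfactuals. The preliminary test in our upper bounds is essentially that condition. Beutner et al. [2] implemented cause checking by model checking of hyperproperties. Finkbeiner et al. [6] removed the limit assumption from the definition and gave the first complete synthesis algorithm for ω-regular effects. They check a candidate by synthesizing the cause and testing equivalence.

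The closure results and state bounds of Carelli, Finkbeiner, and Siber [4] are our starting point. Their lower bounds are unconditional and rely on large causes. Ours concern running time, rest on standard complexity assumptions, and apply to small causes. Frenkel and Rutman Moshe [7] construct automata for a different kind of explanation, temporal sufficient reasons. We know of no earlier classification of cause checking by the candidate.

## VII. Summary & Conclusion

For deterministic systems and subset similarity, we have shown how far the exponential dependence on the system can be avoided when causes are small.

1. For a fixed ω-regular candidate and a fixed lasso-shaped observed input, the worst-case complexity of checking over fixed ω-regular effects is in NL, coNP-complete, or PSPACE-complete. The growth of the tight loops decides which.
2. For safety and guarantee effects given by prefix DFWs, synthesis takes time $2^{O(k)}$ times a polynomial. The dependence on $k$ is optimal under ETH.
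3. For obligation effects, no bound of the form $f(k)\cdot|\mathcal T|^{O(1)}$ is possible unless P = PSPACE.

The limit assumption thus guarantees efficient checking of a fixed candidate, and Theorem 1 determines the cost of dropping it. A corresponding classification for nondeterministic systems remains open. By Remark 1, it needs a different criterion.
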